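# Integral Transformation for Constrained Optimization of Nonsmooth Functions over Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian transform of a negative function over a compact domain both smooths the function and acts as a barrier. Pulkkinen, Mäkelä and Karmitsa studied the limits of its stationary points for smooth decomposable functions on a box. We give a second-order theory for semialgebraic domains and objective functions with a nonsmooth semialgebraic part. The domain splits into finitely many manifolds, and every limit of approximate second-order stationary points is second-order stationary on the manifold containing it, provided that the transformed values converge to the objective value. This proviso holds automatically for feasible iterates when the objective is continuous and the boundary is Lipschitz. If the data are also Lipschitz and Clarke regular, then for almost every linear perturbation the limits are exactly the local minimizers. In that setting, stationary points approach a boundary minimizer at the exact rate $\sigma\sqrt{\log(1/\sigma)}$. Examples show that the second-order sufficiency claimed in the earlier work can fail.

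**Keywords:** continuation, Gaussian transform, barrier method, second-order conditions, nonsmooth optimization, semialgebraic sets

## 1 Introduction

We consider the problem

$$
\min f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{P}
$$

where $\Omega\subset\mathbb R^n$ is compact and $f:\Omega\to\mathbb R$ is bounded and lower semicontinuous. Gaussian continuation follows minimizers of a smoothed objective while the smoothing parameter $\sigma$ decreases to zero (see e.g. [15]). Pulkkinen, Mäkelä and Karmitsa [17] observed that if $f$ is negative and the integration is restricted to $\Omega$, then the smoothing also enforces the constraints. For a box and a smooth decomposable $f$, they showed that limits of stationary points are KKT points. They also claimed the second-order sufficient conditions when there are no weakly active constraints. They proposed extensions to weakly active constraints, linear constraints, and nondifferentiable or discontinuous functions.

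First-order limits of convolution smoothings are well understood [5, 10], as are first-order limits of definable smoothing families [18]. The second-order results known to us need more structure.

- Lei et al. [14] and Guan and So [12] relate the smoothed Hessian of a function with Lipschitz gradient to convex hulls of nearby Hessians.
- Jo [13] treats an unconstrained global minimizer with the leading profile $\sum_i|x_i|^a$.
- Brosse and Dalalyan [4] expand the transform of a smooth density on a manifold with corners, at points within $O(\sigma)$ of a stratum. The iterates studied here leave that layer.

For subgradient methods, avoidance of nonsmooth saddle points is proved in [1, 8].

Our main result, Theorem 3.2, concerns a semialgebraic domain and an objective built from a $C^2$ function and semialgebraic functions. The latter need not be Lipschitz or even continuous. There is a finite partition of $\Omega$ into manifolds with the following property. If the iterates converge to a point of a manifold $M$, and the transformed values converge to the negative objective value there, then the transforms converge to $f|_M$ in the $C^2$ norm along manifolds through the iterates. Second-order stationarity therefore passes to the limit, without strict complementarity. For feasible, approximately stationary iterates, the condition on the values follows from continuity of $f$ and a Lipschitz boundary. For a $C^2$ function on a polytope, the faces can serve as the manifolds.

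The sufficiency claim of [17] is false as stated (Example 3.1). We show that strict local minimality does hold for almost every linear perturbation when the data are Lipschitz and Clarke regular, and we find the rate of convergence in that case (Theorems 3.3 and 3.4).

The proof moves the integration variable so that all singularities of the integrand stay fixed. The construction follows the triangular trivializations of Parusiński and Păunescu [16], which use an interpolation formula of Whitney [19]. We need a version with a prescribed order of the variables, and we prove it in full.

Section 2 establishes the barrier property. Section 3 contains the convergence theorems and the examples, and Section 4 concludes. The change of variables is constructed in Appendix A.

## 2 Continuation over a Compact Domain

### 2.1 The Gaussian Transform

Let $G(z)=\pi^{-n/2}e^{-\|z\|^2}$, and let $\bar f$ be the extension of $f$ by zero outside $\Omega$.

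**Definition 2.1.** The *Gaussian transform* of $f$ over $\Omega$ with parameter $\sigma>0$ is

$$
\langle f\rangle_{\sigma,\Omega}(x)=\int_{\mathbb R^n}\bar f(x+\sigma z)\,G(z)\,dz .
$$

Unless stated otherwise, we consider sequences with

$$
0<\sigma_k\to0,\qquad x_k\to x^*\in\Omega,\qquad f(x^*)<0 .
$$

The sign condition can be arranged by subtracting a constant from $f$. We write $F_k=\langle f\rangle_{\sigma_k,\Omega}$ and

$$
g_k(y)=\sigma_k^{-n}G\Big(\frac{y-x_k}{\sigma_k}\Big),\qquad
\chi_k(z)=1_\Omega(x_k+\sigma_kz),\qquad
p_k=\int(1-\chi_k)\,G\,dz .
$$

Convergence in measure refers to $G(z)\,dz$. The letter $C$ denotes constants independent of $k$.

**Definition 2.2.** The sequence is *attentive* if $F_k(x_k)\to f(x^*)$.

**Lemma 2.1.** *For an attentive sequence, $\bar f(x_k+\sigma_k\,\cdot)\to f(x^*)$ in measure and $p_k\to0$.*

*Proof.* Since $f(x^*)<0$, the function $\bar f$ is lower semicontinuous at $x^*$. Hence the negative part of $\bar f(x_k+\sigma_kz)-f(x^*)$ tends to zero pointwise and boundedly. The integral of the whole difference against $G$ also tends to zero, so the difference tends to zero in $L^1(G\,dz)$. Where $\chi_k=0$, its absolute value is $|f(x^*)|$. Thus $p_k\to0$. ∎

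### 2.2 The Barrier Property

A vector $d$ is *hypertangent* to $\Omega$ at $x^*$ if, for some $\varepsilon>0$,

$$
y+sd'\in\Omega\quad\text{for all } y\in\Omega\cap B(x^*;\varepsilon),\ d'\in B(d;\varepsilon),\ 0<s<\varepsilon. \tag{1}
$$

The set $\Omega$ is *epi-Lipschitz* at $x^*$ if such a vector exists. At a boundary point this means that $\Omega$ is locally the epigraph of a Lipschitz function in suitable coordinates. The hypertangents then form the interior of the Clarke tangent cone $T_\Omega(x^*)$ [6]. Convex bodies are epi-Lipschitz. So are sets given by $C^1$ inequalities that satisfy the Mangasarian–Fromovitz condition.

**Theorem 2.1.** *Let $\Omega$ be epi-Lipschitz at $x^*$, and let $f$ be continuous at $x^*$.*

*(a) If $x_k\in\Omega$ and $\sigma_k\nabla F_k(x_k)\to0$, then the sequence is attentive.*

*(b) For every attentive sequence, $r_k:=\operatorname{dist}(x_k,\mathbb R^n\setminus\Omega)/\sigma_k\to\infty$.*

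*Proof.* (a) Let $\chi$ be a weak-$*$ cluster point of $\{\chi_k\}$ in $L^\infty$. By continuity of $f$ at $x^*$,

$$
\sigma_k\nabla F_k(x_k)=-f(x^*)\int\chi_k\nabla G\,dz+o(1).
$$

Hence $\int\chi\nabla G\,dz=0$. By (1), we have $\chi(\cdot+sd')\ge\chi$ almost everywhere for $s>0$ and $d'\in B(d;\varepsilon)$. So the distributional derivative of $\chi$ along $d'$ is a nonnegative measure. The integral of $G$ against this measure is $-\int\chi\,d'^T\nabla G\,dz=0$, so the measure vanishes. Since the vectors $d'$ span $\mathbb R^n$, the function $\chi$ is constant.

Since $x_k\in\Omega$, condition (1) gives $\chi_k=1$ on $B(d;\varepsilon)$ for large $k$. Thus $\chi=1$. It follows that $p_k\to0$ and $F_k(x_k)\to f(x^*)$.

(b) We may assume that $x^*\in\partial\Omega$. Choose $y_k\notin\Omega$ with $\|y_k-x_k\|\le\sigma_k(r_k+1)$. Then $y_k\to x^*$. By (1), the ball $y_k-\sigma_kB(d;\varepsilon)$ does not meet $\Omega$ for large $k$. Therefore

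$$
p_k\ge C^{-1}\exp\big(-(r_k+C)^2\big), \tag{2}
$$

and the claim follows from Lemma 2.1. ∎

**Lemma 2.2.** *Under the hypotheses on $\Omega$ and $f$ in Theorem 2.1, let $x^*$ be a strict local minimizer of (P) with $f(x^*)<0$. For every sequence $\sigma_k\to0$ and all large $k$, there are local minimizers $x_k\in\Omega$ of $F_k$ such that $x_k\to x^*$.*

*Proof.* Take a closed ball about $x^*$ so small that $\bar f$ is lower semicontinuous near it and $x^*$ is the only minimizer of $\bar f$ on it. Let $x_k$ minimize $F_k$ on this ball. By (1), $\Omega$ contains $B(x^*+\sqrt{\sigma_k}\,d;\varepsilon\sqrt{\sigma_k})$ for large $k$. Hence

$$
\limsup F_k(x_k)\le\lim F_k(x^*+\sqrt{\sigma_k}\,d)=f(x^*).
$$

By Fatou's lemma, $x_k\to x^*$ and the sequence is attentive. Theorem 2.1(b) gives $x_k\in\Omega$ for large $k$. ∎

## 3 Convergence Analysis

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A map is semialgebraic if its graph is. We use standard facts about such sets from [2]. The following assumptions are invoked as needed.

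**Assumption 3.1.** *The set $\Omega$ is semialgebraic and $f=\psi\circ h+\ell$. Here $h:\Omega\to\mathbb R^q$ is continuous and semialgebraic, $\psi\in C^2(\mathbb R^q)$, and $\ell:\Omega\to\mathbb R$ is bounded, lower semicontinuous and semialgebraic.*

This covers every $C^2$ function, by taking $h(x)=x$. It also covers sums of such a function with terms like $(\|x_i-x_j\|-d_{ij})^2$, $\sum_i|x_i|^{1/2}$, maxima of polynomials, and lower semicontinuous semialgebraic step functions.

**Assumption 3.2.** *The iterates satisfy $x_k\in\Omega$ and $\nabla F_k(x_k)\to0$.*

**Assumption 3.3.** *The iterates satisfy $\liminf_k\lambda_{\min}(\nabla^2F_k(x_k))\ge0$.*

If $\Omega$ is a convex body and $f<0$, then exact stationary points lie in $\Omega$ by [17, Theorem 2.1].

### 3.1 Convergence to a First-Order KKT Point

Let $f^\circ$, $\partial f$ and $N_\Omega$ denote Clarke's directional derivative, subdifferential and normal cone. The following result adapts the usual gradient consistency argument [5, 10] to the barrier.

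**Theorem 3.1.** *Assume 3.2. Let $\Omega$ be epi-Lipschitz at $x^*$, and let $f$ be defined and Lipschitz on a neighborhood of $x^*$. Then $f^\circ(x^*;d)\ge0$ for all $d\in T_\Omega(x^*)$. Equivalently, $0\in\partial f(x^*)+N_\Omega(x^*)$.*

*Proof.* Let $d$ be hypertangent and let $\beta>f^\circ(x^*;d)$. For $y$ in a small ball about $x^*$ and small $s>0$,

$$
\bar f(y+sd)-\bar f(y)\le s\beta\,1_\Omega(y).
$$

For $y\in\Omega$ this follows from (1) and the definition of $f^\circ$. For $y\notin\Omega$ it holds because $\bar f\le0$ near $x^*$.

Let $\eta\ge0$ be smooth, supported in the ball and equal to one near $x^*$. Multiply the inequality by $\eta g_k/s$, integrate, and let $s\to0$. This gives

$$
-\int\bar f\,d^T\nabla(\eta g_k)\,dy\le\beta\int_\Omega\eta g_k\,dy .
$$

The left side equals $d^T\nabla F_k(x_k)+o(1)$ and so tends to zero. The right side tends to $\beta$ by Theorem 2.1 and Lemma 2.1. Hence $f^\circ(x^*;d)\ge0$. By continuity in $d$, this extends to all of $T_\Omega(x^*)$. ∎

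### 3.2 Convergence to a Second-Order Stationary Point

The Hessians of $F_k$ may be unbounded. We therefore differentiate along suitably curved manifolds through the iterates.

**Definition 3.1.** Let $M\subset\Omega$ be an $m$-dimensional $C^2$ manifold and let $x^*\in M$. We call $M$ *consistent at $x^*$* if it has a $C^2$ local parametrization $\Gamma$ on a closed ball $B\subset\mathbb R^m$, with $\Gamma(0)=x^*$, that has the following property. The function $f\circ\Gamma$ is $C^2$, and for every attentive sequence with limit $x^*$ there are maps $\Gamma_k:B\to\mathbb R^n$, for large $k$, such that

$$
\Gamma_k(0)=x_k,\qquad \Gamma_k\to\Gamma\quad\text{and}\quad F_k\circ\Gamma_k\to f\circ\Gamma\quad\text{in } C^2(B).
$$

**Lemma 3.1.** *Let $M$ be consistent at $x^*$, and let the sequence be attentive with $\nabla F_k(x_k)\to0$. Then $x^*$ is a critical point of $f|_M$, and the Hessian of $f|_M$ satisfies*

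$$
\nabla_M^2f(x^*)[d,d]\ \ge\ \|d\|^2\limsup_{k\to\infty}\lambda_{\min}\big(\nabla^2F_k(x_k)\big) \tag{3}
$$

*for every nonzero $d$ tangent to $M$ at $x^*$.*

*Proof.* We have $\nabla(f\circ\Gamma)(0)=\lim D\Gamma_k(0)^T\nabla F_k(x_k)=0$. Write $d=D\Gamma(0)\tau$ and $d_k=D\Gamma_k(0)\tau$. Then

$$
\tau^T\nabla^2(F_k\circ\Gamma_k)(0)\tau=d_k^T\nabla^2F_k(x_k)d_k+\nabla F_k(x_k)^TD^2\Gamma_k(0)[\tau,\tau].
$$

The left side tends to $\nabla^2_Mf(x^*)[d,d]$, the last term tends to zero, and $d_k\to d$. ∎

The next lemma supplies the change of variables and is proved in Appendix A. Put $\mathbb B_\rho=\{t\in\mathbb C^m:\|t\|<\rho\}$.

**Lemma 3.2.** *Let $\mathcal G$ be a finite set of semialgebraic functions $\mathbb R^m\times\mathbb R^N\to\mathbb R$. There is a nonzero polynomial $Q$ on $\mathbb R^m$ with the following property. If $Q(u^*)\ne0$, then there are $\rho,C>0$ with $C\rho\le1/8$ and a semialgebraic map*

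$$
(u,t,y)\mapsto T^u(t,y)\in\mathbb C^N,\qquad u\in B(u^*;\rho)\subset\mathbb R^m,\quad t\in\mathbb B_\rho,\quad y\in\mathbb R^N .
$$

*This map is holomorphic in $t$, is real for real $t$, satisfies $T^u(0,y)=y$, and has two further properties.*

*(a) The component $T^u_i$ does not depend on $y_{i+1},\dots,y_N$. For fixed $u,y_1,\dots,y_{i-1}$, the function $y_i\mapsto T_i^u(t,y)-y_i$ is Lipschitz with constant $C\|t\|$. Outside a finite set of values $y_i$ that is independent of $t$, it has a derivative that is holomorphic in $t$.*

*(b) For $g\in\mathcal G$, the function $a(t)=g(u+t,T^u(t,y))$ extends holomorphically from real $t$ to $\mathbb B_\rho$, where it satisfies*

$$
|a(t)-a(0)|\le C\|t\|\,|a(0)|.
$$

We can now prove the main result.

**Theorem 3.2.** *Assume 3.1. There is a finite partition of $\Omega$ into semialgebraic analytic manifolds, independent of $\psi$, such that each manifold is consistent at each of its points where $f<0$. The partition can be chosen to refine any given finite semialgebraic partition.*

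*Consequently, suppose that an attentive sequence satisfies Assumptions 3.2 and 3.3, and let $M$ be the manifold containing its limit $x^*$. Then*

$$
\nabla_Mf(x^*)=0\qquad\text{and}\qquad\nabla_M^2f(x^*)\succeq0,
$$

*and (3) holds. Attentiveness is automatic if $f$ is continuous at $x^*$ and $\Omega$ is epi-Lipschitz at $x^*$.*

*Proof.* The second paragraph follows from the first by Lemma 3.1 and Theorem 2.1. Put $H=(1,h,\ell)$ on $\Omega$ and $H=0$ elsewhere, and put $\Psi(a,w,l)=a\psi(w)+l$. Then $H$ is bounded and semialgebraic, $\Psi$ is $C^2$, and $\bar f=\Psi\circ H$.

*Step 1: the partition.* Every semialgebraic set is a finite disjoint union of analytic cells. After a permutation of the coordinates, a cell is a graph $\{(u,\mu(u)):u\in U\}$, where $U\subset\mathbb R^m$ is open and $\mu$ is analytic and semialgebraic. For such a cell in $\Omega$, extend $\mu$ by zero and define

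$$
X(u,v)=(u,\mu(u)+v),\qquad A(u)=H(X(u,0)),\qquad E(u,v,z)=H(X(u,v)+z)-A(u),
$$

where $v\in\mathbb R^{n-m}$ and $z\in\mathbb R^n$.

Apply Lemma 3.2 with $y=(v,z)$, in this order, to the components of $v$, $z$, $A$ and $E$. Take

$$
M=\{X(u,0):u\in U,\ Q(u)\neq0\}
$$

as a member of the partition. The rest of the cell has smaller dimension and is treated in the same way. Starting from the given partition, the process ends after finitely many steps. It does not involve $\psi$.

*Step 2: the maps $\Gamma_k$.* Let $x^*=X(u^*,0)\in M$. By Lemma 3.2(b), $A$ is analytic near $u^*$. Decrease $\rho$ so that $\mu$ and $A$ are analytic on $B(u^*;2\rho)$. Let $B$ be the closed real ball of radius $\rho/2$ about the origin.

Given an attentive sequence, write $x_k=X(u_k,v_k)$. Then $u_k\to u^*$ and $v_k\to0$. For large $k$ define $V_k$ and $S_k$ by

$$
T^{u_k}\big(t,(v_k,\sigma_kz)\big)=\big(V_k(t),\ \sigma_kS_k(t,z)\big).
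$$

By Lemma 3.2(a), $V_k$ does not depend on $z$. Put

$$
\Gamma_k(t)=X(u_k+t,V_k(t)),\qquad \Gamma(t)=X(u^*+t,0).
$$

By Lemma 3.2(b), $\|V_k\|\le2\|v_k\|$ on $\mathbb B_\rho$. Cauchy's estimates then give $\Gamma_k\to\Gamma$ in $C^2(B)$.

*Step 3: the change of variables.* Let

$$
J_k(t,z)=\prod_{i=1}^n\frac{\partial S_{k,i}}{\partial z_i}(t,z),\qquad
K_k(t,z)=\pi^{-n/2}\exp\Big(-\sum_{i=1}^nS_{k,i}(t,z)^2\Big)J_k(t,z).
$$

For almost every $z$, these functions are holomorphic in $t$, and $|J_k|\le2^n$. Lemma 3.2(b) gives

$$
|S_{k,i}(t,z)-z_i|\le C\|t\|\,|z_i|\le|z_i|/8. \tag{4}
$$

Hence $\operatorname{Re}S_{k,i}^2\ge z_i^2/2$ and $|K_k|\le2^ne^{-\|z\|^2/2}$ on $\mathbb B_\rho$. Cauchy's estimates give

$$
\|K_k(\cdot,z)\|_{C^2(B)}\le Ce^{-\|z\|^2/2}. \tag{5}
$$

For real $t$, each $S_{k,i}$ is an increasing bi-Lipschitz bijection in $z_i$ and does not depend on the later variables. We may therefore substitute $S_k(t,z)$ for the integration variable in Definition 2.1, one coordinate at a time. The same substitution shows that $\int K_k(t,z)\,dz=1$. With

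$$
A_k(t)=A(u_k+t),\qquad E_k(t,z)=E\big(u_k+t,V_k(t),\sigma_kS_k(t,z)\big),
$$

we obtain

$$
F_k(\Gamma_k(t))-\Psi(A_k(t))=\int\Big[\Psi\big(A_k(t)+E_k(t,z)\big)-\Psi\big(A_k(t)\big)\Big]K_k(t,z)\,dz. \tag{6}
$$

*Step 4: passage to the limit.* Put

$$
e_k(z)=\|E_k(0,z)\|=\|H(x_k+\sigma_kz)-A(u_k)\|.
$$

These functions are uniformly bounded. Lemma 3.2(b) and Cauchy's estimates give

$$
\|E_k(\cdot,z)\|_{C^2(B)}\le Ce_k(z). \tag{7}
$$

We claim that $e_k\to0$ in measure. By Lemma 2.1, the first component of $H(x_k+\sigma_k\,\cdot)$ tends to $1$ in measure. By continuity of $h$, the $h$-components then tend to $h(x^*)$ in measure. Lemma 2.1 and the identity $\ell=f-\psi\circ h$ show that the last component tends to $\ell(x^*)$ in measure. Since $A(u_k)\to A(u^*)=H(x^*)$, the claim follows.

The derivatives of $\Psi$ up to order two are uniformly continuous on bounded sets, and the $A_k$ are bounded in $C^2(B)$. By (7), the bracket in (6) therefore has $C^2(B)$ norm at most $\omega(e_k(z))$, where $\omega$ is a bounded function with $\omega(s)\to0$ as $s\to0$. By (5), we can differentiate (6) twice under the integral sign, and its $C^2(B)$ norm is at most

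$$
C\int\omega(e_k(z))\,e^{-\|z\|^2/2}\,dz\to0 .
$$

Finally, $\Psi\circ A_k\to f\circ\Gamma$ in $C^2(B)$. ∎

The partition may be finer than necessary. For smooth data, the natural manifolds can be used, and semialgebraicity is not needed. The proof rescales in a chart, as is also done in [4].

**Proposition 3.1.** *Let $f$ extend to a $C^2$ function near $x^*$. Let $\Theta$ be a $C^3$ diffeomorphism from a neighborhood of $0\in\mathbb R^m\times\mathbb R^{n-m}$ onto a neighborhood of $x^*=\Theta(0)$. Suppose that $1_\Omega(\Theta(u,v))=1_S(v)$ for some set $S$. Then $M=\{\Theta(u,0)\}$ is consistent at $x^*$.*

*Proof.* Restrict $\Theta$ to a ball on which it is bi-Lipschitz and has bounded derivatives up to order three. Let $\eta$ be a smooth cutoff supported in the image of this ball and equal to one near $x^*$. The transform of $(1-\eta)f$ tends to zero near $x^*$ with all its derivatives, so it can be ignored.

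Write $x_k=\Theta(u_k,v_k)$ and put

$$
\xi=(u_k+t,v_k),\qquad\Gamma_k(t)=\Theta(\xi),\qquad\phi=\big((\eta f)\circ\Theta\big)\,|\det D\Theta| .
$$

With $z=(z',z'')$, the transform of $\eta f$ at $\Gamma_k(t)$ equals

$$
\int1_S(v_k+\sigma_kz'')\;\phi(\xi+\sigma_kz)\;G\Big(\int_0^1D\Theta(\xi+s\sigma_kz)z\,ds\Big)\,dz .
$$

The indicator does not depend on $t$. It tends to $1$ in measure on bounded sets, because $p_k\to0$ and $\Theta$ is bi-Lipschitz. For each $z$, the remaining factor converges in $C^2$, for small $t$, to $\phi(t,0)\,G(D\Theta(t,0)z)$. Its $C^2$ norm is at most $Ce^{-\|z\|^2/C}$. The integral therefore converges in $C^2$ to $f(\Theta(t,0))$. ∎

**Corollary 3.1.** *Let $\Omega$ be a polytope with nonempty interior, let $f$ be $C^2$ near $x^*$, and assume 3.2 and 3.3. Then $x^*$ is a KKT point, and $d^T\nabla^2f(x^*)d\ge0$ for all $d$ parallel to the smallest face containing $x^*$. If $\limsup_k\lambda_{\min}(\nabla^2F_k(x_k))>0$, then the inequality is strict for $d\ne0$.*

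*Proof.* Apply Theorems 2.1 and 3.1, Proposition 3.1 with an affine $\Theta$, and Lemma 3.1. ∎

For a box, this corrects [17, Theorem 3.2] and removes both decomposability and strict complementarity.

### 3.3 Convergence to a Strict Local Minimizer

A Lipschitz function is *Clarke regular* if its one-sided directional derivatives exist and equal $f^\circ$. A set is Clarke regular if its contingent cone equals its Clarke tangent cone.

**Assumption 3.4.** *Assumption 3.1 holds with $\ell=0$, and $h$ is defined, semialgebraic and Lipschitz on a neighborhood of $\Omega$. At every point of $\Omega$, the set $\Omega$ is epi-Lipschitz, and both $\Omega$ and $f$ are Clarke regular.*

An example is the maximin distance objective $\max_{i<j}(-\|x_i-x_j\|^2)$, plus any $C^2$ function, on a semialgebraic convex body.

In this subsection $F_k$ denotes the transform of $f_c(x)=f(x)-c^Tx$. For semialgebraic problems, the generic equivalence of (ii) and (iii) below is known from Drusvyatskiy, Ioffe and Lewis [9]. The new statement is (i).

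**Theorem 3.3.** *Assume 3.4. For almost every $c\in\mathbb R^n$, the following are equivalent for all $x^*\in\Omega$ with $f_c(x^*)<0$.*

*(i) The point $x^*$ is the limit of a sequence satisfying Assumptions 3.2 and 3.3.*

*(ii) The point $x^*$ is a local minimizer of $f_c$ on $\Omega$.*

*(iii) There is $\alpha>0$ such that $f_c(y)\ge f_c(x^*)+\alpha\|y-x^*\|^2$ for all $y\in\Omega$ near $x^*$.*

*Proof.* Clearly (iii) implies (ii), and (iii) implies (i) by Lemma 2.2. We show that either of (i) and (ii) implies (iii). Append the coordinates of $x$ to $h$, so that one partition from Theorem 3.2 serves all $f_c$. Fix a manifold $M$, keep the notation of that proof, and split $c=(c',c'')$ like $(u,v)$.

*Step 1: the exceptional set.* Define

$$
\Lambda(u,c'')=\liminf_{\substack{v\to0,\ v\neq0\\ X(u,v)\in\Omega}}\frac{f(X(u,v))-f(X(u,0))-c''^Tv}{\|v\|},
$$

with the value $+\infty$ if there are no such $v$ near zero. This is a Borel function, being an iterated limit of infima over compact annuli.

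For fixed $u$, the set $\{c'':\Lambda\ge0\}$ is convex. Moreover, $\Lambda>0$ in its interior. To see this, take a sequence realizing the lower limit along which $v/\|v\|\to e$. It shows that $\Lambda(u,c''+be)\le\Lambda(u,c'')-b$ for $b>0$. Boundaries of convex sets are null, so $\{\Lambda=0\}$ is null by Fubini's theorem.

Consider the $C^1$ map between $n$-dimensional spaces

$$
\Xi(u,c'')=\Big(\nabla_u\big[f(X(u,0))-c''^T\mu(u)\big],\ c''\Big).
$$

The point $X(u,0)$ is critical for $f_c|_M$ exactly when $\Xi(u,c'')=c$. In that case $\det D\Xi(u,c'')$ is the determinant of the Hessian of $u\mapsto f_c(X(u,0))$. For every $M$, exclude the critical values of $\Xi$ and the image of $\{\Lambda=0\}$. By Sard's theorem, and because $C^1$ maps preserve null sets, only a null set of vectors $c$ is excluded.

*Step 2: strict inequalities.* Suppose that $x^*=X(u^*,0)$ satisfies (i) or (ii). Then

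$$
\nabla_Mf_c(x^*)=0,\qquad\nabla^2_Mf_c(x^*)\succeq0,\qquad\Lambda(u^*,c'')\ge0 .
$$

Under (ii) this is immediate. Under (i), the first two relations follow from Theorem 3.2. The third follows from Theorem 3.1, because by regularity the directional derivative of the Lipschitz function $f_c$ is nonnegative in every contingent direction. By the choice of $c$, we conclude that

$$
\nabla_M^2f_c(x^*)\succ0,\qquad\Lambda(u^*,c'')>0. \tag{8}
$$

*Step 3: growth away from $M$.* Let $X(u,v)\in\Omega$ tend to $x^*$. Put $t=u^*-u$. By Lemma 3.2(b), we have $T^u(t,(v,0))=(v',0)$ with $\|v'-v\|\le C\|t\|\,\|v\|$.

The first component of $E(u,v,0)$ is zero, so the same holds for $E(u^*,v',0)$. This means that $X(u^*,v')\in\Omega$. Since $h$ is Lipschitz, $E(u,v,0)=O(\|v\|)$. Lemma 3.2(b) thus gives $E(u^*,v',0)=E(u,v,0)+o(\|v\|)$. Expanding $\Psi$ to first order, we get

$$
f_c(X(u,v))-f_c(X(u,0))=f_c(X(u^*,v'))-f_c(x^*)+o(\|v\|).
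$$

By (8), there is $b>0$ such that

$$
f_c(X(u,v))-f_c(X(u,0))\ge b\|v\|\quad\text{for all } X(u,v)\in\Omega\text{ near }x^*. \tag{9}
$$

Together with the positive definiteness in (8), this proves (iii). ∎

Convergence of the iterates need not be assumed if their steps tend to zero.

**Corollary 3.2.** *Assume 3.4. For almost every $c$ such that $f_c<0$ on $\Omega$, every sequence that satisfies Assumptions 3.2 and 3.3 and $\|x_{k+1}-x_k\|\to0$ converges to a strict local minimizer of $f_c$ on $\Omega$.*

*Proof.* The cluster points of a bounded sequence with vanishing steps form a connected set. By Theorem 3.3 they are strict local minimizers, of which there are at most countably many. Hence there is only one cluster point. ∎

**Theorem 3.4.** *Assume 3.4, and put $L_k=\sqrt{\log(1/\sigma_k)}$. For almost every $c$, every sequence that satisfies Assumptions 3.2 and 3.3 and converges to a point $x^*$ with $f_c(x^*)<0$ obeys*

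$$
\|x_k-x^*\|\le C\big(\sigma_kL_k+\|\nabla F_k(x_k)\|\big),\qquad
\operatorname{dist}(x_k,\partial\Omega)\ge\sigma_k(L_k-C)
$$

*for large $k$. In particular, if $x^*\in\partial\Omega$ and $\nabla F_k(x_k)=0$, then $\|x_k-x^*\|$ is of exact order $\sigma_kL_k$.*

*Proof.* Take semialgebraic Whitney stratifications of $\partial\Omega$ and of the graph of $h|_\Omega$. In the proof of Theorem 3.3, choose the partition so that each $M$ lifts into one stratum of the graph and lies either in $\operatorname{int}\Omega$ or in one stratum of $\partial\Omega$. We keep the notation of that proof and write $f$ for $f_c$.

*Step 1: the mass outside $\Omega$.* Let $\nu$ be the outer unit normal of $\Omega$. The Gauss–Green formula gives

$$
\nabla F_k(x_k)=\int_\Omega g_k\nabla f\,dy-\int_{\partial\Omega}g_kf\nu\,dS. \tag{10}
$$

For $d$ as in (1), we have $\nu^Td\le-\varepsilon$ and $f\le f(x^*)/2$ near $x^*$. Multiplying (10) by $d^T$ therefore shows that $\beta_k=\int_{\partial\Omega}g_k\,dS$ is bounded.

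The set $(\Omega-x_k)/\sigma_k$ has Gaussian perimeter $\sigma_k\beta_k$, and its complement has Gaussian measure $p_k\to0$. The Gaussian isoperimetric inequality [3] bounds this perimeter below by $C^{-1}p_k\sqrt{\log(1/p_k)}$. Hence

$$
p_k\le C\sigma_k/L_k. \tag{11}
$$

If $x^*\in\partial\Omega$, then (2) and (11) give the lower bound in the theorem. Otherwise that bound is trivial.

*Step 2: the distance from $M$.* Whitney's condition (b) says that a secant from a point of a stratum to a nearby point $y$ of an adjacent stratum is asymptotically tangent to the latter at $y$. The same holds for two points of one stratum. Apply this to the points $X(u,0)$ and $y=X(u,v)$, whose difference is $(0,v)$, and to their lifts to the graph of $h$. As $y\to x^*$, we obtain

$$
\nu(y)^T(0,v)=o(\|v\|),\qquad
\nabla f(y)^T(0,v)=f(y)-f(X(u,0))+o(\|v\|). \tag{12}
$$

The first relation holds for almost all $y\in\partial\Omega$ with respect to surface measure. The second holds for almost all $y\in\Omega$, and it follows from the corresponding relation for $h$ by the chain rule.

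Suppose that $\|v_k\|/(\sigma_kL_k)\to\infty$ along a subsequence. Put $w_k=(0,v_k)/\|v_k\|$ and $R=\sqrt{n+1}$. Outside the ball $B(x_k;R\sigma_kL_k)$ we have $g_k\le\sigma_k$, so this region contributes $o(1)$ to (10). Inside the ball, $(0,v)/\|v\|=w_k+o(1)$ uniformly. By (9) and (12), we have there

$$
\nabla f^Tw_k\ge b-o(1),\qquad\nu^Tw_k=o(1).
$$

Since $p_k\to0$ and $\beta_k$ is bounded, (10) gives $w_k^T\nabla F_k(x_k)\ge b-o(1)$. This contradicts Assumption 3.2. Hence $\|v_k\|\le C\sigma_kL_k$.

*Step 3: the distance along $M$.* We have $K_k(0,z)=G(z)$. By (4) and Cauchy's estimate for $J_k$,

$$
\|\nabla_tK_k(0,z)\|\le C(1+\|z\|^2)G(z).
$$

By (7), the bracket in (6) and its gradient at $t=0$ are $O(e_k(z))$. Differentiating (6) at $t=0$ therefore gives

$$
\big\|\nabla_u[f(X(u,0))]_{u=u_k}\big\|\le C\|\nabla F_k(x_k)\|+C\int e_k(z)(1+\|z\|^2)G(z)\,dz .
$$

Since $h$ is Lipschitz, $e_k(z)\le C(\|v_k\|+\sigma_k\|z\|+1-\chi_k(z))$. Splitting the integral at $\|z\|=RL_k$ and using (11), we find

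$$
\int(1-\chi_k)(1+\|z\|^2)G\,dz\le(1+R^2L_k^2)p_k+C\sigma_k\le C\sigma_kL_k .
$$

By (8), $\|u_k-u^*\|$ is at most a constant times the norm of the gradient just estimated. Together with Step 2, this proves the upper bound. ∎

### 3.4 Necessity of the Assumptions

On compact subsets of $\operatorname{int}\Omega$, the transform over $\Omega$ differs from the transform over $\mathbb R^n$ by $O(e^{-1/(C\sigma^2)})$ in $C^2$, for any extension of $f$ with polynomial growth. We use this below.

**Example 3.1 (positive definite Hessians do not give a minimizer).** Let

$$
f(x)=x_1^3-6x_1x_2^2+x_2^2-10\quad\text{on }[-1,1]^2 .
$$

This is Damon's model for the creation of critical points under blurring [7]. With $s=\sigma/\sqrt2$, the transform over $\mathbb R^2$ is $f-3s^2x_1+s^2$.

The transform over the box is even in $x_2$, and its $x_1$-derivative on the axis $x_2=0$ changes sign in $[s/2,2s]$. It therefore has a stationary point there. The Hessian at this point is $\operatorname{diag}(6x_1,2-12x_1)$ up to an exponentially small error, so it is positive definite for small $\sigma$.

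These points tend to the origin, which is not a local minimizer of $f$. All hypotheses of Theorem 3.2 and Corollary 3.1 of [17] hold, so both statements fail. The example also shows that Theorem 3.3 cannot hold for every $c$.

**Example 3.2 (weakly active constraints).** Let

$$
f(x)=x_1x_2-x_1^2+x_2^7\sin(1/x_2)-3\quad\text{on }[0,1]^2,
$$

extended continuously to $x_2=0$. This $C^3$ function has strict local minimizers $(0,y_j)$ with $y_j\downarrow0$. By Lemma 2.2 and a diagonal choice, the origin is a limit of local minimizers of the transforms.

At the origin $\nabla f=0$, and the feasible direction $(1,0)$ has curvature $-2$. Thus the face in Corollary 3.1 cannot be replaced by the critical cone, as was suggested in [17]. Gould and Toint [11] found the analogous failure for classical barrier methods.

**Example 3.3 (regularity).** Let

$$
f(x)=|x_1|+|x_2|-\tfrac35\big(|x_1+x_2|+|x_1-x_2|\big)-3\quad\text{on }[-1,1]^2 .
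$$

The transform of $f+3$ over $\mathbb R^2$ has the form $\sigma W(x/\sigma)$, where $W$ is even and

$$
\nabla^2W(0)=\frac2{\sqrt\pi}\Big(1-\frac{3\sqrt2}5\Big)I\succ0 .
$$

For every small $c$, the transforms of $f_c$ therefore have local minimizers tending to the origin. But $f(x_1,0)=-|x_1|/5-3$, so the origin is not a local minimizer of any $f_c$. Regularity of $f$ cannot be dropped from Theorem 3.3.

**Example 3.4 (attentiveness).** Let

$$
\Omega=\{(w,u)\in\mathbb C\times[-\tfrac12,\tfrac12]:\ |w|\le1,\ \operatorname{Re}w^3\ge u|w|^3\}.
$$

The slice at height $u$ consists of three sectors that fill the fraction $\theta(u)=\arccos(u)/\pi$ of the disc. For $|u_0|<1/2$, let

$$
f(w,u)=-(2-|w|^2)\,e^{-(u-u_0)^2}/\theta(u).
$$

By threefold symmetry, the $w$-gradient and the mixed second derivatives of the transform vanish on the axis $w=0$, and the $w$-Hessian there is a multiple of the identity. The planar Gaussian and its Laplacian are radial. Hence, on the axis, the transform and its $w$-Laplacian equal those of the transform of $-(2-|w|^2)e^{-(u-u_0)^2}$ over the full cylinder.

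The transforms thus have nondegenerate local minimizers on the axis that tend to $(0,u_0)$. However, $\partial_uf(0,u_0)\ne0$. In any finite semialgebraic partition, some member contains a segment of the axis, and $u_0$ can be chosen inside that segment. Attentiveness therefore cannot be omitted from Theorem 3.2.

## 4 Conclusions and Open Questions

For semialgebraic domains and objectives satisfying Assumption 3.1, attentive limits of second-order stationary points of the Gaussian transform are second-order stationary on a fixed finite family of manifolds. For Lipschitz, Clarke regular data with a Lipschitz boundary, and almost every linear perturbation, the limits are exactly the local minimizers. Stationary points then approach boundary minimizers at the rate $\sigma\sqrt{\log(1/\sigma)}$.

These results are local, and they do not say when continuation selects a global minimizer. We also leave open which checkable conditions give attentiveness for discontinuous objectives, and whether Theorem 3.2 extends to subanalytic data.

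## A Technical Lemmata

We identify $\mathbb C$ with $\mathbb R^2$. We use two consequences of semialgebraic triviality [2]. The members of a semialgebraic family have a uniformly bounded number of connected components, and these components again form a semialgebraic family.

**Lemma A.1.** *Consider a semialgebraic family of holomorphic functions on $\mathbb B_\rho$, each of which is identically zero or has no zeros. There is $C>0$ such that every member $a$ satisfies*

$$
|a(t)-a(0)|\le C\|t\|\,|a(0)|\quad\text{for }\|t\|\le\rho/2 .
$$

*Proof.* For a zero-free member $a$ and a unit vector $e\in\mathbb C^m$, put $b(\zeta)=a(\rho\zeta e)/a(0)$ on the unit disc. We may assume that $b$ is not constant. The set $\{b=1\}$ is then discrete and semialgebraic, so it has fewer than $D$ points, with $D$ independent of $a$ and $e$.

The branch of $b^{1/D}$ with value $1$ at the origin thus omits $0$ and some $D$-th root of unity $\omega$. Schottky's theorem states that a holomorphic function on the unit disc that omits $0$ and $1$, and has modulus at most one at the origin, is bounded by an absolute constant on $|\zeta|\le3/4$. Applied to $b^{1/D}/\omega$, it bounds $b$ uniformly on that disc. The Schwarz lemma applied to $b-1$ completes the proof. ∎

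**Lemma A.2.** *Let $b_1,\dots,b_D\in\mathbb C$ be distinct, and let $\delta_1,\dots,\delta_D\in\mathbb C$ satisfy $|\delta_i-\delta_j|\le L|b_i-b_j|$. Define Whitney's weights*

$$
\lambda_j(w)=\frac{|w-b_j|^{-1}}{\sum_i|w-b_i|^{-1}},
$$

*extended continuously to the points $b_i$. Then $\sum_j\lambda_j\delta_j$ takes the value $\delta_i$ at $b_i$ and is Lipschitz on $\mathbb C$ with constant $4DL$.*

*Proof.* The values at the points $b_i$ are clear. Let $w$ be any other point, put $r_j=|w-b_j|$, and number the points so that $r_1$ is smallest. Then $\lambda_j\le r_1/r_j$ and $\|\nabla\log\lambda_j\|\le2/r_1$. Hence $\|\nabla\lambda_j\|\le2/r_j$.

Also $|\delta_j-\delta_1|\le2Lr_j$ and $\sum_j\nabla\lambda_j=0$. The derivative $\sum_j(\delta_j-\delta_1)\nabla\lambda_j$ therefore has norm at most $4DL$. The function is continuous and this bound holds outside a finite set, which proves the claim. ∎

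**Lemma A.3.** *For a finite set $\mathcal P\subset\mathbb R[u,y]$, the assertion of Lemma 3.2 holds with (b) replaced by the following property.*

*(b′) For each $P\in\mathcal P$, the function $t\mapsto P(u+t,T^u(t,y))$ is identically zero or has no zeros in $\mathbb B_\rho$.*

*Proof.* We use induction on $N$, and we decrease $\rho$ finitely many times. For $N=0$, let $Q$ be the product of the nonzero members of $\mathcal P$. Choose $\rho$ so that $Q$ has no complex zero within distance $2\rho$ of $u^*$.

Now write $y=(y',y_N)$. By quantifier elimination for algebraically closed fields, there is a finite set $\mathcal P'\subset\mathbb R[u,y']$ with the following property. At a complex point $(u,y')$, the list of vanishing members of $\mathcal P'$ determines, for every product of distinct members of $\mathcal P$:

- whether it is the zero polynomial in $y_N$;
- its degree in $y_N$;
- its number of distinct complex roots.

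Apply the induction hypothesis to $\mathcal P'$ to obtain $Q$ and $T'$.

*The roots.* Fix real $u$ and $y'$. For $P\in\mathcal P$ put

$$
P_t(w)=P(u+t,T'^{\,u}(t,y'),w).
$$

Each $P_t$ is the zero polynomial either for all $t\in\mathbb B_\rho$ or for none. Let $R_t$ be the product of the nonzero ones. Its degree and its number $D$ of distinct roots do not depend on $t$.

By Rouché's theorem, for $t$ near $t_0$, a small disc about each root of $R_{t_0}$ contains exactly one distinct root of $R_t$, of the same multiplicity. This root is holomorphic in $t$ by the residue formula. Since $\mathbb B_\rho$ is simply connected, the roots are given by holomorphic functions $a_1,\dots,a_D$ that are distinct at every point. By Rouché's theorem again, the order of each nonzero $P_t$ at $a_j(t)$ does not depend on $t$.

The graphs of the $a_j$ are the connected components of $\{(t,w):R_t(w)=0\}$. They therefore form a semialgebraic family with parameters $(u,y')$, and $D$ is uniformly bounded. Put $b_j=a_j(0)$ and $\delta_j(t)=a_j(t)-b_j$. Lemma A.1, applied to the differences $a_i-a_j$, gives

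$$
|\delta_i(t)-\delta_j(t)|\le C\|t\|\,|b_i-b_j|
$$

after halving $\rho$. The constant $C$ is independent of $u$ and $y'$.

*The last component.* With the weights of Lemma A.2, define

$$
W_t(w)=w+\sum_{j=1}^D\lambda_j(w)\delta_j(t),\qquad T^u(t,y)=\big(T'^{\,u}(t,y'),\,W_t(y_N)\big).
$$

The sum is empty if $D=0$. This map is semialgebraic, is holomorphic in $t$, and equals $y$ at $t=0$.

By Lemma A.2, $W_t-\mathrm{id}$ is Lipschitz on $\mathbb C$ with constant $4DC\|t\|$. Away from the points $b_j$, its derivative in $y_N$ is $\sum_j\lambda_j'(y_N)\delta_j(t)$, which is holomorphic in $t$. This proves (a).

Decrease $\rho$ so that the Lipschitz constant is at most $1/8$. Then $W_t$ is injective, and $W_t(b_j)=a_j(t)$. Hence $W_t(y_N)$ either equals one of the roots $a_j(t)$ for all $t$, or avoids all the roots for all $t$. This proves (b′).

For real $t$, the polynomial $R_t$ is real, so complex conjugation permutes the roots. By continuity, the permutation does not depend on $t$. Conjugate points $b_j$ have equal weights at a real $y_N$. Thus $W_t(y_N)$ is real. ∎

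**Proof of Lemma 3.2.** Introduce a variable $w_g$ for each $g\in\mathcal G$, and place these variables after $y$. Let $\mathcal P$ consist of the coordinates $w_g$ and of finitely many polynomials whose signs define the set

$$
Z=\{(u,y,w):w_g=g(u,y)\text{ for all }g\in\mathcal G\}.
$$

Lemma A.3 gives a polynomial $Q$ and a map $\widetilde T^u(t,y,w)$. Its first $N$ components do not depend on $w$. They define $T^u(t,y)$ and satisfy (a).

Take $w_g=g(u,y)$. By (b′), each member of $\mathcal P$ has constant sign at $(u+t,\widetilde T^u(t,y,w))$ as $t$ ranges over the real points of $\mathbb B_\rho$. This point therefore stays in $Z$. So the $w_g$-component of $\widetilde T^u$ is a holomorphic extension of $g(u+t,T^u(t,y))$.

These extensions form a semialgebraic family. By (b′), each of them is identically zero or has no zeros. Lemma A.1 gives the estimate in (b) after halving $\rho$. A last decrease of $\rho$ ensures that $C\rho\le1/8$. ∎
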